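# On Chains of Probabilistic Alternating Simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study chains that compose probabilistic alternating simulations for one player with reversed simulations for the other, through finite two-player game structures. Such chains are sound for game simulation, the preorder of the positive quantitative $\mu$-calculus. We prove that three links are complete if, in one of the two structures compared, every state is turn-based or has a set of successors that does not depend on the actions. Every finite structure meets this condition after an arbitrarily small uniform perturbation, which leaves game simulation unchanged. If both structures meet it, five bisimulation links are complete for game bisimilarity. Two simulation links do not suffice under the condition, and without it no finite number does, even when forward simulations are allowed.

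## 1 Introduction

A simulation proves that one system is at least as good as another by matching their transitions. In a game there is one such notion for each player. Zhang and Pang [ZP10] define them for probabilistic game structures. A I-simulation from $s$ to $t$ shows that player I has at least as much control at $t$ as at $s$, and a II-simulation does the same for player II.

With mixed actions, each step of a zero-sum game is determined. There are therefore two ways to show that $t$ is at least as good as $s$ for player I: give a I-simulation from $s$ to $t$, or a II-simulation from $t$ to $s$. Each kind is transitive, but the two kinds differ, so they may prove more when used in turn through intermediate structures. We ask how much such chains prove, and how many links they need.

*Related work.* Probabilistic alternating simulation combines the alternating simulation of Alur et al. [AHKV98] with the probabilistic simulation of Segala and Lynch [SL95]. Zhang and Pang later studied its computation [ZP12] and characterised it by a modal logic over distributions [ZP19]. These papers fix one player.

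The closest work is by de Alfaro, Majumdar, Raman and Stoelinga [dAMRS08]; see also [CdAMR10]. Their *a posteriori* relations match successor distributions, with the same four quantifiers as in [ZP10]. Their *a priori* relations, called game simulation and game bisimilarity, compare the values of one-step games. They prove that the quantitative $\mu$-calculus of [dAM04] characterises the a priori relations, whereas the a posteriori ones are strictly finer and depend on the player. They conclude that matching distributions is unsuitable for games. To our knowledge, compositions of the two players' relations have not been studied.

For transition systems, incomplete simulation methods become complete after adding auxiliary variables [AL91] or composing forward and backward simulations [LV95]. Our main theorem is of this kind, with auxiliary actions in place of variables. Its proof borrows the difference game and copycat strategy of combinatorial game theory [Con76], and the separation argument behind Blackwell's criterion for approaching a convex set [Bla56].

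*Our contribution.* All structures, including intermediate ones, have two players and finitely many states and actions. Call a state *steady* if one player has no influence there, or if the actions affect the probabilities of its successors but not which successors are possible.

- If all states reachable from $s$, or all states reachable from $t$, are steady, then $t$ game-simulates $s$ exactly when a chain of three links leads from $s$ to $t$ (Theorem 1). This characterises game simulation on every finite structure through chains in its noisy version (Corollary 1).
- If all states reachable from either state are steady, then $s$ and $t$ are game bisimilar exactly when five I- and II-bisimulations connect them (Theorem 2).
- Three links cannot be reduced to two. Without steadiness, chains of all lengths together are incomplete. One five-state example shows both facts, and both persist if forward simulations are admitted (Theorem 3).

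Thus, on steady structures, matching distributions does capture the quantitative $\mu$-calculus, once it is done for both players.

*Structure of the paper.* Sects. 2 and 3 fix notation and the model. Sect. 4 recalls game simulation, and Sect. 5 introduces chains. Completeness is proved in Sect. 6 for simulation and in Sect. 7 for bisimulation. Sect. 8 gives the lower bounds, and Sect. 9 lists open questions.

## 2 Preliminaries

For a finite set $S$, we view the set $\mathcal D(S)$ of distributions as a subset of $\mathbb R^S$. For $f,z\in\mathbb R^S$, write $f\cdot z=\sum_s f(s)z(s)$. A *polytope* is the convex hull of a nonempty finite subset of a Euclidean space. By cutting along a grid, every polytope is a finite union of polytopes of arbitrarily small diameter.

The *lifting* of $R\subseteq S\times S'$ is defined by $\Delta\,\overline R\,\Theta$ iff some distribution on $R$ has marginals $\Delta$ and $\Theta$. The identity lifts to equality. We use the following standard facts [ZP10, Lemmas 5, 7 and the proof of Lemma 8].

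- Lifting commutes with taking inverses.
- $\overline R$ is a convex set of pairs.
- If $\Delta\,\overline R\,\Theta$ and $\Theta\,\overline Q\,\Xi$, then $\Delta\,\overline{R\cdot Q}\,\Xi$, where $R\cdot Q$ is relational composition.

For $R\subseteq S\times S$, call $f\in\mathbb R^S$ *$R$-monotone* if $s\,R\,t$ implies $f(s)\le f(t)$. For such $f$, $\Delta\,\overline R\,\Theta$ implies $f\cdot\Delta\le f\cdot\Theta$.

## 3 Probabilistic Game Structures

A *probabilistic game structure* (PGS) $\mathcal G$ has a finite set $S$ of states and a labelling $\mathcal L:S\to 2^{\mathtt{Prop}}$, with $\mathtt{Prop}$ finite. At each state $s$, players I and II simultaneously choose actions $a$ and $b$ from finite nonempty sets. The next state is then drawn from $\delta(s,a,b)\in\mathcal D(S)$. Letting action sets depend on the state is harmless, since actions can be duplicated.

It is convenient to describe each step separately.

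**Definition 1.** *A local game over $S$ is a map $M:X\times Y\to\mathbb R^S$, affine in each argument, where $X$ and $Y$ are polytopes. Player I chooses $x\in X$, player II chooses $y\in Y$, and $M(x,y)$ is the outcome. The game is stochastic if all outcomes lie in $\mathcal D(S)$. A stochastic game is steady if its outcome is independent of $x$, or is independent of $y$, or always has the same support.*

A state $s$ determines a stochastic local game $M_s$, the extension of $\delta(s,\cdot,\cdot)$ to mixed actions. We call $s$ steady if $M_s$ is. Conversely, any family of stochastic local games indexed by $S$ defines a PGS with labelling $\mathcal L$: take the vertices of the polytopes as actions. A mixed action then has the same effect as its barycentre, and every point is a barycentre. We pass between these descriptions freely.

For $f\in\mathbb R^S$, the minimax theorem gives the *value*
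$$\operatorname{val}(M,f)=\max_{x}\min_{y} f\cdot M(x,y)=\min_{y}\max_{x} f\cdot M(x,y).$$

For $0\le\varepsilon<1$, let $\mathcal G^\varepsilon$ have the local games $(1-\varepsilon)M_s+\varepsilon\Upsilon$, where $\Upsilon$ is the uniform distribution on $S$. If $\varepsilon>0$, all states of $\mathcal G^\varepsilon$ are steady.

| | $b_{00}$ | $b_{11}$ | $b_{10}$ | $b_{01}$ |
|---|---|---|---|---|
| $a_1$ | $o$ | $u_1$ | $u_1$ | $o$ |
| $a_2$ | $o$ | $u_2$ | $o$ | $u_2$ |

**Fig. 1.** Transitions of $\mathcal E$. State $s$ has the first two columns, and state $t$ has all four.

*Example 1.* The PGS $\mathcal E$ has states $s,t,u_1,u_2,o$, of which the last three are absorbing. State $u_i$ has label $\{p_i\}$, and the other states have label $\emptyset$. Fig. 1 gives the remaining transitions. Player I picks one of two doors, while player II decides which doors are open. At $s$ she must open both or neither. For every $f$,
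$$\operatorname{val}(M_s,f)=\min\{f(o),\max_i f(u_i)\}=\max_i\min\{f(o),f(u_i)\}=\operatorname{val}(M_t,f).$$
Neither $s$ nor $t$ is steady. □

## 4 Game Simulation

**Definition 2.** *A game simulation on $\mathcal G$ is a preorder $R$ on $S$ such that $s\,R\,t$ implies*

- $\mathcal L(s)=\mathcal L(t)$,
- *$\operatorname{val}(M_s,f)\le\operatorname{val}(M_t,f)$ for all $R$-monotone $f$.*

The transitive closure of a union of game simulations is again one. Hence there is a largest game simulation $\preceq$, and a largest symmetric one $\simeq$, called *game bisimilarity*. These are the kernels of the a priori metrics of [dAMRS08].[^1] The logical characterisation proved there (restated in [CdAMR10, Eq. (2.3)]) gives the following.

- $s\preceq t$ iff $[\![\varphi]\!](s)\le[\![\varphi]\!](t)$ for all positive player I formulas $\varphi$ of the quantitative $\mu$-calculus.
- $s\simeq t$ iff $[\![\varphi]\!](s)=[\![\varphi]\!](t)$ for all formulas of that calculus.

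In particular, both relations depend only on the states reachable from $s$ and $t$. States of different structures are compared in a disjoint union. In Example 1 we have $s\simeq t$.

[^1]: Those metrics are the least, and the least symmetric, fixed points of the operator sending $d$ to $(s,t)\mapsto\max\{[\mathcal L(s)\ne\mathcal L(t)],\ \sup_f(\operatorname{val}(M_s,f)-\operatorname{val}(M_t,f))\}$, where $f:S\to[0,1]$ satisfies $f(u)-f(v)\le d(u,v)$. The kernel of a fixed point is a game simulation, because every function monotone for it satisfies these constraints after a positive affine rescaling. Conversely, the $0/1$ metric whose kernel is a game simulation is a prefixed point.

Throughout, $M$ is defined on $X\times Y$ and $N$ on $X'\times Y'$. For games over the same set, write $M\le_{\rm val}N$ if $\operatorname{val}(M,f)\le\operatorname{val}(N,f)$ for all $f$.

**Lemma 1.** *If $M\le_{\rm val}N$, then for all $x\in X$ and $y'\in Y'$ there are $x'\in X'$ and $y\in Y$ with $M(x,y)=N(x',y')$.*

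*Proof.* The sets $M(x,Y)$ and $N(X',y')$ are compact and convex. If they were disjoint, a strictly separating $f$ would give
$$\operatorname{val}(M,f)\ge\min_y f\cdot M(x,y)>\max_{x'}f\cdot N(x',y')\ge\operatorname{val}(N,f).\qquad\square$$

## 5 Chains of Probabilistic Alternating Simulations

For stochastic games $M$ over $S$ and $N$ over $S'$, and $R\subseteq S\times S'$, define
$$\begin{aligned}
M\le^R_{\rm I}N&\quad\text{iff}\quad\forall x\ \exists x'\ \forall y'\ \exists y:\ M(x,y)\ \overline R\ N(x',y'),\\
M\le^R_{\rm II}N&\quad\text{iff}\quad\forall y'\ \exists y\ \forall x\ \exists x':\ M(x,y)\ \overline R\ N(x',y').
\end{aligned}$$
Without the superscript we require equal outcomes, and the games need not be stochastic. For $P\in\{{\rm I},{\rm II}\}$, composing the responses shows that $M\le_P^R N\le_P^Q K$ implies $M\le_P^{R\cdot Q}K$. Likewise, $\le_P$ is a preorder.

**Definition 3.** *Let $\mathcal G$ and $\mathcal G'$ have local games $M_s$ and $M'_t$, and let $R\subseteq S\times S'$ relate only states with equal labels.*

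- *$R$ is a I-simulation if $s\,R\,t$ implies $M_s\le_{\rm I}^R M'_t$. For such pairs we write $s\sqsubseteq_{\rm I}t$.*
- *$R^{-1}$ is a II-simulation if $s\,R\,t$ implies $M_s\le_{\rm II}^R M'_t$. For such pairs we write $s\sqsupseteq_{\rm II}t$.*

*A chain of $k$ links from $s$ to $t$ is a sequence $s=s_0,\dots,s_k=t$ of states of PGSs in which each consecutive pair is related by $\sqsubseteq_{\rm I}$ or by $\sqsupseteq_{\rm II}$.*

The two simulations are those of [ZP10, Definition 1]. We write $(\mathcal G,s)$ when the structure needs to be named.

**Lemma 2.** *(Soundness) If there is a chain from $s$ to $t$, then $s\preceq t$.*

*Proof.* Take the disjoint union of the structures in the chain, and let $Q$ be the preorder generated by the relations that witness its links. Consider a generating pair $(u,v)$ and a $Q$-monotone $f$. Let $x$ be optimal for I in $M_u$, and $y'$ optimal for II in $M_v$, with respect to $f$. Either kind of link supplies $x'$ and $y$ with $M_u(x,y)\,\overline Q\,M_v(x',y')$. Hence
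$$\operatorname{val}(M_u,f)\le f\cdot M_u(x,y)\le f\cdot M_v(x',y')\le\operatorname{val}(M_v,f).$$
This inequality and equality of labels extend to all of $Q$ by transitivity. So $Q$ is a game simulation. □

We need two operations on local games. The *meet* $\bigwedge_i N_i$ of a finite nonempty family lets player II select the game to be played. Player I chooses a tuple $(x_i)_i$ with one choice for each $N_i$. Player II chooses a distribution on the pairs consisting of an index $i$ and a vertex of her polytope in $N_i$. Her choice amounts to weights $\lambda_i$ and points $y_i$, and the outcome is $\sum_i\lambda_iN_i(x_i,y_i)$. A meet of stochastic games is stochastic.

**Lemma 3.** *Let $N=\bigwedge_iN_i$ and $P\in\{{\rm I},{\rm II}\}$.*

1. $\operatorname{val}(N,f)=\min_i\operatorname{val}(N_i,f)$.
2. *$N\le_P N_i$ for every $i$.*
3. *If $M\le_P^R N_i$ for every $i$, then $M\le_P^R N$. The same holds without superscripts.*

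*Proof.* Part (1) holds because I optimises each $x_i$ separately. For (2), answer a tuple by its $i$-th component, and answer $y_i$ by giving it weight $1$.

For (3) with $P={\rm I}$, answer $x$ by the tuple of its responses $x_i$. Given $(\lambda_i,y_i)_i$, choose $y^i$ with $M(x,y^i)\,\overline R\,N_i(x_i,y_i)$ and put $y=\sum_i\lambda_iy^i$. For $P={\rm II}$, given $(\lambda_i,y_i)_i$, let $y^i$ be the response to $y_i$ and again put $y=\sum_i\lambda_iy^i$. Given $x$, choose each $x_i$ with $M(x,y^i)\,\overline R\,N_i(x_i,y_i)$. In both cases the claim follows from the convexity of $\overline R$, or of equality. □

The second operation subdivides the choices of player II. For a polytope $\tau\subseteq Y'$, let $N|\tau$ be the restriction of $N$ to $X'\times\tau$.

**Lemma 4.** *Let $\tau$ range over finitely many polytopes with union $Y'$, and let $K=\bigwedge_\tau N|\tau$. Then $K\le_{\rm II}N\le_{\rm II}K$.*

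*Proof.* Given $y'\in Y'$, let II play $y'$ in $K$, with weight $1$ on some $\tau\ni y'$. Every resulting outcome has the form $N(x_\tau,y')$, so $K\le_{\rm II}N$. Conversely, $N\le_{\rm II}N|\tau$ by the identity responses, and Lemma 3(3) applies. □

## 6 Three Links are Complete for Steady Structures

We first treat a single step. Suppose that $M\le_{\rm val}N$, and consider the expression
$$M(x,y)+N(x',y')-M(\tilde x,\tilde y).$$
In the last term the roles are exchanged: II chooses $\tilde x$ and I chooses $\tilde y$. By Lemma 1, player I can respond so that the last two terms cancel, which leaves $M$. By copying, player II can make the outer terms cancel, which leaves $N$.

This would be the required intermediate game, except that its probabilities may be negative. To avoid that, we confine $\tilde x$ and $y'$ to small cells, and allow player I only choices that keep the last two terms from becoming too negative. The subdivision costs one more link.

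**Lemma 5.** *Let $M$ and $N$ be stochastic games over $S$, with $M$ steady and $M\le_{\rm val}N$. Then there are stochastic games $H$ and $K$ over $S$ with*
$$M\le_{\rm II}H\le_{\rm I}K\le_{\rm II}N\qquad\text{and}\qquad N\le_{\rm II}K.$$

*Proof.* If $M$ is independent of $x$ or of $y$, then in Lemma 1 we can choose $y$ independently of $x$. Thus $M\le_{\rm II}N$, and we take $H=K=N$.

Otherwise, let $T$ be the common support of the outcomes of $M$. By compactness there is $\mu>0$ with $M(x,y)(u)\ge\mu$ for all $x$, $y$ and $u\in T$. By uniform continuity, write $X$ as a finite union of polytopes $\sigma$, and $Y'$ as a finite union of polytopes $\tau$, such that

- changing the first argument of $M$ within one $\sigma$ changes each coordinate by at most $\mu/2$,
- changing the second argument of $N$ within one $\tau$ changes each coordinate by at most $\mu/2$.

For each pair $(\sigma,\tau)$, define
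$$Z_{\sigma\tau}=\{(x',\tilde y)\in X'\times Y\mid N(x',y')(u)-M(\tilde x,\tilde y)(u)\ge-\mu\ \text{ for all }(\tilde x,y')\in\sigma\times\tau,\ u\in S\}.$$
It suffices to impose these inequalities at the vertices of $\sigma\times\tau$, so $Z_{\sigma\tau}$ is cut out of $X'\times Y$ by finitely many affine inequalities.

Given $(\tilde x,y')\in\sigma\times\tau$, Lemma 1 yields $(x',\tilde y)$ with
$$N(x',y')-M(\tilde x,\tilde y)=0.\tag{1}$$
Moving $(\tilde x,y')$ within $\sigma\times\tau$ changes each coordinate of this difference by at most $\mu$. Hence every solution of (1) lies in $Z_{\sigma\tau}$. In particular, $Z_{\sigma\tau}$ is nonempty and is a polytope.

Define a local game on $Z_{\sigma\tau}\times(\sigma\times\tau)$ by
$$D_{\sigma\tau}\big((x',\tilde y),(\tilde x,y')\big)=N(x',y')-M(\tilde x,\tilde y).$$
It is affine in each player's pair, because each term involves only one component of that pair. Let $D=\bigwedge_{\sigma,\tau}D_{\sigma\tau}$, and write $\zeta$ and $\eta$ for the choices of I and II in $D$. Solving (1) in each component shows that
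$$\text{for every }\eta\text{ there is }\zeta\text{ with }D(\zeta,\eta)=0.\tag{2}$$
Now put
$$H\big((x,\zeta),(y,\eta)\big)=M(x,y)+D(\zeta,\eta),\qquad K=\bigwedge_\tau N|\tau .$$

*$H$ is stochastic.* The coordinates of an outcome of $D$ sum to $0$. Those in $T$ are at least $-\mu$. Those outside $T$ are nonnegative, since $M$ vanishes there. Adding $M(x,y)$ therefore gives a distribution.

*$M\le_{\rm II}H$.* Answer $(y,\eta)$ by $y$. Then answer $x$ by $(x,\zeta)$, with $\zeta$ given by (2).

*$H\le_{\rm I}K$.* By Lemma 3(3) it suffices to show $H\le_{\rm I}N|\tau$ for each $\tau$. Given $(x,\zeta)$, choose $\sigma\ni x$, let $(x',\tilde y)$ be the $(\sigma,\tau)$-component of $\zeta$, and answer with $x'$. Given $y'\in\tau$, let II play $y=\tilde y$ in $M$. In $D$, let her select $D_{\sigma\tau}$ with weight $1$ and play $(x,y')$ there. The outcome of $H$ is
$$M(x,\tilde y)+N(x',y')-M(x,\tilde y)=N(x',y').$$

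The two remaining relations are Lemma 4. □

Game simulation compares values only for monotone $f$. The next lemma removes this restriction, by allowing player I to replace a successor with a smaller state.

**Lemma 6.** *Let $R$ be a game simulation on $\mathcal G$. There are stochastic games $M_s^*$ over $S$, for $s\in S$, such that*

1. $M_s\le_{\rm val}M_s^*$,
2. *$M_s^*\le_{\rm II}^R M_t$ whenever $s\,R\,t$,*
3. *$M_s^*$ depends only on the set $\{t\mid s\,R\,t\}$.*

*Proof.* Define a game $M_t^\downarrow$ on mixed actions as follows. Player II has the same actions as at $t$. An action of I is a pair $(a,\phi)$, where $a$ is an action at $t$ and $\phi:S\to S$ satisfies $\phi(v)\,R\,v$ for all $v$. Against $b$, its outcome is the image of $\delta(t,a,b)$ under $\phi$.

This image is $\overline R$-related to $\delta(t,a,b)$. By convexity, if a mixed action $\xi$ has marginal $x$ on the actions $a$, then $M_t^\downarrow(\xi,y)\,\overline R\,M_t(x,y)$ for all $y$. So $M_t^\downarrow\le_{\rm II}^R M_t$. Put
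$$M_s^*=\bigwedge_{t:\ s\,R\,t}M_t^\downarrow .$$
Part (3) is immediate, and (2) follows from Lemma 3(2).

For (1), fix any $f$ and let $\phi(v)$ maximise $f$ on $\{u\mid u\,R\,v\}$. Since $R$ is a preorder, $g=f\circ\phi$ is $R$-monotone and $g\ge f$. Player I may always use this $\phi$, so for $s\,R\,t$ we have
$$\operatorname{val}(M_t^\downarrow,f)\ge\operatorname{val}(M_t,g)\ge\operatorname{val}(M_s,g)\ge\operatorname{val}(M_s,f).$$
Now apply Lemma 3(1). □

**Theorem 1.** *Let $s$ and $t$ be states of a PGS $\mathcal G$.*

1. *If all states reachable from $s$ are steady, then $s\preceq t$ iff there is a chain $s\sqsupseteq_{\rm II}h\sqsubseteq_{\rm I}k\sqsupseteq_{\rm II}t$.*
2. *If all states reachable from $t$ are steady, then $s\preceq t$ iff there is a chain $s\sqsubseteq_{\rm I}h\sqsupseteq_{\rm II}k\sqsubseteq_{\rm I}t$.*

*The intermediate structures can be chosen with the same states and labels as $\mathcal G$.*

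*Proof.* Both "if" directions are Lemma 2.

For (1), assume $s\preceq t$, and let $S_0$ be the set of states reachable from $s$, including $s$. Apply Lemma 6 with $R={\preceq}$. For $u\in S_0$, obtain $H_u$ and $K_u$ by applying Lemma 5 to $M_u\le_{\rm val}M_u^*$. For $u\notin S_0$, put $H_u=K_u=M_u^*$. These two families define PGSs $\mathcal H$ and $\mathcal K$ on $S$.

- For $u\in S_0$ we have $M_u\le_{\rm II}H_u$, and the outcomes of $M_u$ are supported in $S_0$. So the identity on $S_0$ witnesses $(\mathcal G,s)\sqsupseteq_{\rm II}(\mathcal H,s)$.
- For all $u$ we have $H_u\le_{\rm I}K_u$. So the identity on $S$ witnesses $(\mathcal H,s)\sqsubseteq_{\rm I}(\mathcal K,s)$.
- For $u\,R\,v$ we have $K_u\le_{\rm II}M_u^*\le_{\rm II}^R M_v$. So $R$ witnesses $(\mathcal K,s)\sqsupseteq_{\rm II}(\mathcal G,t)$.

For (2), exchange the players. This replaces $\operatorname{val}(M_u,f)$ by $-\operatorname{val}(M_u,-f)$, so it reverses $\preceq$, and it preserves steadiness. Part (1) then gives a chain from $t$ to $s$. Exchange the players back and read that chain from right to left. □

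Consequently, any property that I-simulations preserve forwards and II-simulations preserve backwards is preserved by game simulation on structures whose states are steady. The theorem also yields a characterisation for arbitrary structures.

**Corollary 1.** *For every PGS $\mathcal G$ and every $0<\varepsilon<1$, we have $s\preceq t$ in $\mathcal G$ iff there is a chain of three links from $(\mathcal G^\varepsilon,s)$ to $(\mathcal G^\varepsilon,t)$.*

*Proof.* The value for $f$ at state $u$ of $\mathcal G^\varepsilon$ is $(1-\varepsilon)\operatorname{val}(M_u,f)+\varepsilon f\cdot\Upsilon$. Hence $\mathcal G$ and $\mathcal G^\varepsilon$ have the same game simulations, and Theorem 1 applies to $\mathcal G^\varepsilon$. □

## 7 Chains of Probabilistic Alternating Bisimulations

A relation is a *$P$-bisimulation* if both it and its inverse are $P$-simulations. Write $s\cong_P t$ if one relates $s$ and $t$. Meets allow us to turn the simulation links of Sect. 6 into bisimulation links.

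**Theorem 2.** *Suppose that all states reachable from $s$ or from $t$ are steady. The following are equivalent.*

1. $s\simeq t$.
2. *There are states $s_1,\dots,s_4$ of PGSs with $s\cong_{\rm II}s_1\cong_{\rm I}s_2\cong_{\rm II}s_3\cong_{\rm I}s_4\cong_{\rm II}t$.*
3. *Some finite sequence of I- and II-bisimulations connects $s$ to $t$.*

*Proof.* Clearly (2) implies (3). Given (3), apply the proof of Lemma 2 to the bisimulations and their inverses. They generate a symmetric game simulation, which gives (1).

Assume (1), and restrict $\mathcal G$ to the states reachable from $s$ or $t$. Apply Lemma 6 with $R={\simeq}$, and then Lemma 5 to $M_u\le_{\rm val}M_u^*$ at every state $u$. Let $\mathcal A$ and $\mathcal B$ be the PGSs on $S$ with local games
$$A_u=M_u\wedge H_u,\qquad B_u=A_u\wedge K_u .$$
We use Lemma 3 throughout.

We have $A_u\le_{\rm II}M_u$, and $M_u\le_{\rm II}H_u$ gives $M_u\le_{\rm II}A_u$. So the identity is a II-bisimulation between $\mathcal G$ and $\mathcal A$.

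We have $B_u\le_{\rm I}A_u$, and $A_u\le_{\rm I}H_u\le_{\rm I}K_u$ gives $A_u\le_{\rm I}B_u$. So the identity is a I-bisimulation between $\mathcal A$ and $\mathcal B$.

Finally, let $u\,R\,v$. From $M_v^*\le_{\rm II}^R M_v\le_{\rm II}A_v$ and $M_v^*\le_{\rm II}K_v$, together with reflexivity of $R$, we obtain $M_v^*\le_{\rm II}^R B_v$. Since $R$ is an equivalence, Lemma 6(3) gives $M_u^*=M_v^*$. Therefore
$$B_u\le_{\rm II}K_u\le_{\rm II}M_u^*=M_v^*\le_{\rm II}^R B_v .$$
As $R$ is symmetric, it is a II-bisimulation on $\mathcal B$. Altogether,
$$(\mathcal G,s)\cong_{\rm II}(\mathcal A,s)\cong_{\rm I}(\mathcal B,s)\cong_{\rm II}(\mathcal B,t)\cong_{\rm I}(\mathcal A,t)\cong_{\rm II}(\mathcal G,t).\qquad\square$$

## 8 The Third Link and Steadiness Cannot be Dropped

We prove the lower bounds for a more liberal kind of chain. The *forward* simulations of [ZP10, Definition 2] relate states to distributions, and are lifted to pairs of distributions by convex combination. We need three facts about a lifted forward I-simulation, and their counterparts for II.

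- Related distributions give each label the same probability. This is immediate from the definition.
- If $\Delta$ and $\Theta$ are related, then $\forall x\,\exists x'\,\forall y'\,\exists y$ the successor distribution of $\Delta$ under $(x,y)$ is related to that of $\Theta$ under $(x',y')$. Here each choice assigns a mixed action to every state [ZP10, Lemma 14].
- Every I-simulation is a forward I-simulation when its right-hand states are read as point distributions [ZP10, Lemma 11].

A *forward chain* from $s$ to $t$ is a sequence of distributions on PGSs, starting at the point distribution of $s$ and ending at that of $t$. Each link is a lifted forward I-simulation or the inverse of a lifted forward II-simulation. Every chain is a forward chain.

A *planar game* is a local game with outcomes in $\mathbb R^2$, whose coordinates we call $\alpha$ and $\beta$. It is *$\rho$-bounded* if all its outcomes satisfy
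$$\alpha\ge-\rho,\qquad\beta\ge-\rho,\qquad\alpha+\beta\le1+\rho .$$
The probabilities of moving to $u_1$ and $u_2$ from the states $s$ and $t$ of Example 1 form the planar games
$$U(r,\lambda)=\big(\lambda r,\ \lambda(1-r)\big),\qquad V\big(r,(\lambda_1,\lambda_2)\big)=\big(\lambda_1r,\ \lambda_2(1-r)\big),$$
respectively, where all parameters range over $[0,1]$.

**Lemma 7.** *Let $0\le\varepsilon<1$ and $\rho=\varepsilon/(1-\varepsilon)$. A forward chain of $k$ links from $(\mathcal E^\varepsilon,s)$ to $(\mathcal E^\varepsilon,t)$ yields $\rho$-bounded planar games $U=W_0,\dots,W_k=V$ in which each consecutive pair is related by $\le_{\rm I}$ or $\le_{\rm II}$.*

*Proof.* Associate a planar game with each distribution in the chain. The players choose a mixed action for every state, and the outcome consists of the probabilities that the next label is $\{p_1\}$ and $\{p_2\}$. These games are $0$-bounded. By the first two facts above, consecutive games are related by $\le_{\rm I}$ or $\le_{\rm II}$.

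Apply the affine map $z\mapsto(z-(\varepsilon/5,\varepsilon/5))/(1-\varepsilon)$ to all outcomes. This preserves both relations and makes every game $\rho$-bounded. It turns the first and last games into $U$ and $V$, up to a parametrisation of the players' choices. □

**Lemma 8.** *Let $W$ be a planar game.*

1. *$U\le_{\rm I}W\le_{\rm II}V$ is impossible.*
2. *If $U\le_{\rm II}W\le_{\rm I}V$ and $W$ is $\rho$-bounded, then $\rho\ge1/9$.*

Part (1) is a rank argument and part (2) a fixed point argument. Both are given in Appendix A.

To exclude chains of every length we need an invariant that values do not determine. Suppose that *both* players are forbidden to make $\alpha$ positive. For a $0$-bounded planar game on $X\times Y$, let
$$X_0=\{x\mid\alpha(x,y)=0\text{ for all }y\in Y\},\qquad Y_0=\{y\mid\alpha(x,y)=0\text{ for all }x\in X\}.$$
These sets are closed and convex, and may be empty. The invariant is
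$$\text{there is }x\in X_0\text{ with }\beta(x,y)=0\text{ for all }y\in Y_0.\tag{$\dagger$}$$

**Lemma 9.** *Let $W$ and $W'$ be $0$-bounded planar games with $W\le_{\rm I}W'$ or $W\le_{\rm II}W'$. If $W$ satisfies $(\dagger)$, then so does $W'$.*

*Proof.* Primed symbols refer to $W'$, and $x_0$ is a witness of $(\dagger)$ for $W$. We repeatedly use the following fact: a nonnegative affine function on a convex set that vanishes at a relative interior point vanishes everywhere.

*Case $W\le_{\rm I}W'$.* Fix $x^\circ$ in the relative interior of $X$. For $0<\theta<1$, the point $x_\theta=(1-\theta)x_0+\theta x^\circ$ also lies in the relative interior. It satisfies $\alpha(x_\theta,y)\le\theta$ for all $y$, and $\beta(x_\theta,y)\le\theta$ for $y\in Y_0$.

Let $x'_\theta$ be the response to $x_\theta$, and let $x'$ be a limit point of $x'_\theta$ as $\theta\to0$. Every outcome $W'(x'_\theta,y')$ equals some $W(x_\theta,y)$. Hence $\alpha'(x'_\theta,\cdot)\le\theta$, and $x'\in X'_0$. If $y'\in Y'_0$, the matching $y$ has $\alpha(x_\theta,y)=0$, which forces $y\in Y_0$. Thus $\beta'(x'_\theta,y')\le\theta$, and in the limit $\beta'(x',y')=0$.

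*Case $W\le_{\rm II}W'$.* Choose $y'_0$ in the relative interior of $Y'_0$, or arbitrarily in $Y'$ if $Y'_0$ is empty. Fix $y^\circ$ in the relative interior of $Y'$, and put $y'_\theta=(1-\theta)y'_0+\theta y^\circ$. Let $y_\theta$ be the response to $y'_\theta$, and choose $x'_\theta$ with
$$W'(x'_\theta,y'_\theta)=W(x_0,y_\theta).\tag{3}$$
The first coordinate of (3) is $0$, and $y'_\theta$ is a relative interior point of $Y'$. So $x'_\theta\in X'_0$. Let $(x',y)$ be a limit point of $(x'_\theta,y_\theta)$ as $\theta\to0$. Then $x'\in X'_0$, and we are done if $Y'_0$ is empty.

Otherwise $\alpha'(\cdot,y'_\theta)\le\theta$. Every outcome against $y_\theta$ is also an outcome against $y'_\theta$, so $\alpha(\cdot,y_\theta)\le\theta$, and $y\in Y_0$. Passing to the limit in (3) gives $\beta'(x',y'_0)=\beta(x_0,y)=0$. By the choice of $y'_0$, the function $\beta'(x',\cdot)$ vanishes on $Y'_0$. □

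**Theorem 3.** *The states $s$ and $t$ of Example 1 are game bisimilar in $\mathcal E^\varepsilon$ for every $0\le\varepsilon<1$.*

1. *For $0<\varepsilon<1/10$, all states of $\mathcal E^\varepsilon$ are steady, and the shortest chain from $s$ to $t$ has exactly three links. So does the shortest forward chain.*
2. *For $\varepsilon=0$, there is no chain and no forward chain from $s$ to $t$.*

*Proof.* Game bisimilarity follows from Example 1 and the proof of Corollary 1.

For (1), Theorem 1 gives three links. Suppose there is a forward chain with at most two. Since $\le_{\rm I}$ and $\le_{\rm II}$ are preorders, Lemma 7 gives a $\rho$-bounded $W$ in one of the two situations of Lemma 8. But $\rho=\varepsilon/(1-\varepsilon)<1/9$, so both are impossible.

For (2), note that $X_0=\{0\}$ in both $U$ and $V$. In $U$ we have $Y_0=\{0\}$ and $U(0,0)=(0,0)$, so $(\dagger)$ holds. In $V$ we have $(0,1)\in Y_0$ and $V(0,(0,1))=(0,1)$, so $(\dagger)$ fails. Lemmas 7 and 9 exclude every forward chain. □

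*Remark.* Theorem 3 relies on the action sets being finite. Given $M\le_{\rm val}N$, consider the game $H$ whose *pure* actions are all points $x\in X$ and $y'\in Y'$, and whose outcome is a chosen common point from Lemma 1. Playing $x$, respectively $y'$, as a pure action shows $M\le_{\rm I}H\le_{\rm II}N$. With Lemma 6, two links would then cover every instance of $\preceq$ if the intermediate structure could have a continuum of actions.

## 9 Conclusion and Future Work

The probabilistic alternating simulations of the two players, composed through finite structures, generate game simulation on steady structures. Three links are sufficient and sometimes necessary. The two bisimulations likewise generate game bisimilarity there. Without steadiness, chains preserve information that values do not record, namely what can be enforced when both players must avoid an outcome. Any positive amount of uniform noise removes this obstruction.

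Three questions remain open. We have no exact description of the pairs connected by chains when steadiness fails, and do not know whether a bounded number of links suffices for those pairs. We do not know whether five links are needed in Theorem 2. Finally, our intermediate structures add no states but many actions, and it would be useful to know how few actions suffice.

## A A proof of Lemma 8

Let $W=(\alpha,\beta)$ be defined on $X\times Y$.

**Part 1.** Suppose $U\le_{\rm I}W\le_{\rm II}V$. For each integer $i\ge1$, let $x_i\in X$ be the response to $r=1/i$ in $U$. Every outcome $W(x_i,y)$ has the form $U(1/i,\lambda)$, so it satisfies $\beta=(i-1)\alpha$.

For each integer $j\ge1$, let $y_j\in Y$ be the response to $(\lambda_1,\lambda_2)=(1/j,1)$ in $V$. Every outcome $W(x,y_j)$ has the form $(r/j,1-r)$, so it satisfies $j\alpha+\beta=1$. Together these give
$$\alpha(x_i,y_j)=\frac1{i+j-1}.$$
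This is the Hilbert matrix. Its leading $n\times n$ block is the Gram matrix of $1,z,\dots,z^{n-1}$ in $L^2[0,1]$, and so has rank $n$. But $\alpha$ is affine in its first argument, so every such block has rank at most $\dim X+1$. This is a contradiction for large $n$.

**Part 2.** Suppose $U\le_{\rm II}W\le_{\rm I}V$. For $y\in Y$ and $x\in X$, define
$$\begin{aligned}
\Phi(y)&=\{(x_1,x_2)\in X^2\mid \exists\lambda\in[0,1]:\ W(x_1,y)=(\lambda,0),\ W(x_2,y)=(0,\lambda)\},\\
\Psi(x)&=\{(y_1,y_2)\in Y^2\mid \exists r\in[0,1]:\ W(x,y_1)=(r,0),\ W(x,y_2)=(r,1-r)\}.
\end{aligned}$$
The set $\Phi(y)$ is nonempty by $U\le_{\rm II}W$, applied with $r=1$ and $r=0$. The set $\Psi(x)$ is nonempty by $W\le_{\rm I}V$, applied with $(\lambda_1,\lambda_2)=(1,0)$ and $(1,1)$. Both correspondences have convex values and closed graphs.

Kakutani's theorem [Kak41] states that a correspondence from a nonempty compact convex subset of a Euclidean space to itself, with nonempty convex values and closed graph, has a fixed point. Applied on $X^2\times Y^2$, it gives
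$$(x_1,x_2)\in\Phi\Big(\frac{y_1+y_2}2\Big),\qquad (y_1,y_2)\in\Psi\Big(\frac{x_1+x_2}2\Big).$$
Write $(\alpha_{ij},\beta_{ij})=W(x_i,y_j)$. The two memberships yield, respectively,
$$\begin{aligned}
&\beta_{11}+\beta_{12}=0,&&\alpha_{21}+\alpha_{22}=0,&&\alpha_{11}+\alpha_{12}=\beta_{21}+\beta_{22},\\
&\beta_{11}+\beta_{21}=0,&&\alpha_{11}+\alpha_{21}=\alpha_{12}+\alpha_{22},&&\alpha_{12}+\alpha_{22}+\beta_{12}+\beta_{22}=2 .
\end{aligned}$$
Let $c=\alpha_{12}+\alpha_{22}$. The middle equations give $\alpha_{11}=c+\alpha_{22}$, hence $\alpha_{11}+\alpha_{12}=2c$. The left equations give $\beta_{21}=\beta_{12}$. The right equations then give $\beta_{12}+\beta_{22}=2c$ and $c=2/3$.

Since $W$ is $\rho$-bounded,
$$\alpha_{12}=c-\alpha_{22}\le\tfrac23+\rho,\qquad\beta_{12}=-\beta_{11}\le\rho,\qquad\alpha_{22}+\beta_{22}\le1+\rho .$$
The three left-hand sides sum to $2$. Hence $2\le\frac53+3\rho$, that is, $\rho\ge1/9$. □
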